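\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newenvironment{proof}{\par\noindent{\itshape Proof.}}{\hfill$\square$\par\medskip}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Weight-Independent Clustering in Three-Leader Networks: A Converse of Tutte's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the clusters of a directed network of single-integrator nodes are determined by its graph. Nodes in one topological cluster agree for all positive edge weights, but different topological clusters may merge for particular weights. For networks with three leaders, we prove that no merger is possible if and only if the steady states, in barycentric coordinates, draw one fixed planar triangulation for all weights. No planarity or connectivity is assumed, and the interaction graph may be dense. We also give an equivalent condition on spanning forests. Under an additional connectivity assumption, the condition reduces to planarity of the interaction graph with the leaders on one face. An example shows that the analogous triangulation theorem fails for four leaders.
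\end{abstract}

\section{Introduction}

A consensus network with several leaders generally splits into clusters \cite{olfati,xia}. For known edge weights, the clusters can be computed from the Laplacian \cite{monaco}. For unknown weights, Ma, Lee, Moore, Ahn, and Oh \cite{ma} introduced topological clusters, the maximal sets of nodes that agree for all positive weights, and characterized them graph-theoretically. Related conditions for the Friedkin--Johnsen model appear in \cite{shrinate}.

These results say which nodes must agree. To predict the clusters from the graph, one must also know that the other nodes cannot agree, and the examples in \cite{ma} show that they sometimes can. This raises the question studied here: \emph{for which graphs are the topological clusters the actual clusters, whatever the weights?} Related questions about a prescribed pair of nodes are hard. The authors of \cite{leroux} have shown that it is coNP-complete to decide whether one absorption probability is at most another for all weights. The authors of \cite{fatmi} have shown that it is NP-complete to decide whether two states of a labeled Markov chain can be made equivalent by changing the transition probabilities.

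One mechanism that keeps all nodes apart is classical. With three leaders, the steady state places each node in a triangle, at a weighted average of its neighbors. Tutte \cite{tutte} proved that such a drawing of a 3-connected planar graph, pinned along a face, is an embedding. His theorem has been extended to nonsymmetric weights \cite{floater} and to directed graphs \cite{haas}, and the plane graphs for which it holds have been characterized \cite{odunlaing}. All these results start from a plane graph. For arbitrary graphs, \cite{llw,cheriyan} describe the drawing at generic weights, which excludes the weights at which mergers occur. We show that, with three leaders, planarity is the only mechanism.

The contributions are as follows. First, for every directed network with three leaders, we prove that topological clusters never merge if and only if one triangulation on them stays embedded for all weights. This is a converse of Tutte's theorem in which the plane graph has to be constructed: it need not be the interaction graph. Second, we express the condition through spanning forests, without weights. Third, under a connectivity assumption we reduce it to a planarity test. Finally, we show that the triangulation theorem does not extend to four leaders. The closest earlier converse that we know is the tripod theorem of Robertson and Seymour \cite{rs}, which derives planarity, up to small separations, from an excluded configuration in an \emph{undirected} graph with three terminals. The forks used below are directed versions of that configuration.

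Section~\ref{sec_prelim} collects the tools. Section~\ref{sec_main} states and proves the main theorem. The planarity test is given in Section~\ref{sec_test}, examples in Section~\ref{sec_examples}, and concluding remarks in Section~\ref{sec_conclusion}.

\section{Preliminaries} \label{sec_prelim}

Let $\G$ be a finite directed graph without loops on a node set $\V$, and let $\N_i$ be the set of neighbors of $i$. We consider
\begin{align} \label{eq_dyn}
\dot{x}_i=\sum_{j\in\N_i}a_{ij}(x_j-x_i).
\end{align}
The weights $a_{ij}$, $j\in\N_i$, are positive and can be chosen independently; the other $a_{ij}$ are zero. If $j\in\N_i$, we write $i\to j$ and call this a \emph{link}. Links point from a node to the nodes it listens to, and paths follow links. For $S\subseteq\V$, the \emph{boundary} $\partial S$ is the set of nodes outside $S$ that receive a link from $S$. The set $S$ is \emph{rooted at} $r\in S$ if $r$ reaches every node of $S$ inside $S$.

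As in \cite{ma}, each strongly connected component with empty boundary is contracted to one node, called a \emph{leader}. The other nodes are \emph{followers}, and each of them reaches a leader. Unless stated otherwise there are three leaders, denoted by $1,2,3$.

The solution of \eqref{eq_dyn} satisfies $x_i\to h_i^{T}\xi$, where $\xi$ is the vector of leader values. The vectors $h_i\in\mathbb{R}^3$ are determined by $h_\ell=e_\ell$ at the leaders and
\begin{align} \label{eq_harm}
\sum_{j}a_{ij}(h_j-h_i)=0
\end{align}
at the followers. Equivalently, $h_i$ is the absorption distribution of the random walk from $i$ that follows links with probabilities proportional to their weights. We regard $h_i$ as the position of $i$ in the triangle $\Delta$ with corners $e_1,e_2,e_3$, and write $ij$ for the segment from $h_i$ to $h_j$. We put
\begin{align*}
D(i,j,k)=\det[h_i\;h_j\;h_k],
\end{align*}
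and use $\equiv$ for equality at all weights. The set of weights is connected, and the positions vary continuously on it.

To \emph{concentrate} the weights on a set of links is to give these links weight $1$ and to give a sufficiently small weight to the other links leaving the same nodes. A \emph{spanning forest} $F$ is a choice of one link from each follower that creates no cycle. It colors each node $i$ by the leader $F(i)$ to which it leads. Let $a(F)$ be the product of its weights.

\begin{lemma}[All minors matrix tree theorem \cite{chaiken}] \label{lem_forest}
For any nodes $i,j,k$,
\begin{align*}
D(i,j,k)=\frac{\sum_F a(F)\det[e_{F(i)}\;e_{F(j)}\;e_{F(k)}]}{\sum_F a(F)}.
\end{align*}
\end{lemma}

Concentrating on $F$ isolates its term. Hence, if $D(i,j,k)\ge0$ for all weights, then it is identically zero or always positive.

For a set $S$ of followers and $i\notin S$, let $h_i^S$ be the vector of probabilities that the walk from $i$ ends at each leader without visiting $S$. The next lemma turns a linear relation into sets of nodes, in the manner of sign-solvability arguments \cite{brualdi}.

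\begin{lemma} \label{lem_potential}
Let $\mu$ be a nonzero real function on $\V\setminus S$ with $\sum_i\mu(i)h_i^S=0$. There are disjoint sets $P,M$ of followers outside $S$, not both empty, with the following properties:
\begin{enumerate}
\item[(P1)] Every node of $P$ is reached inside $P$ from a node with $\mu>0$. Every node of $M$ is reached inside $M$ from a node with $\mu<0$.
\item[(P2)] For $i\notin S\cup P\cup M$, the condition ``$i\in\partial P$ or $\mu(i)>0$'' is equivalent to ``$i\in\partial M$ or $\mu(i)<0$.''
\end{enumerate}
\end{lemma}

\begin{proof}
Put $d_i=\sum_j a_{ij}$. Let $g$ vanish on $S$ and at the leaders, and satisfy
\begin{align} \label{eq_adj}
d_i\,g(i)-\sum_j a_{ji}\,g(j)=\mu(i)
\end{align}
at the followers outside $S$. This system is nonsingular because every node reaches a leader. Multiply either side of \eqref{eq_adj} by $h_i^S$ and sum over all $i\notin S$. The right side gives zero by assumption. So does the left side, since $d_jh_j^S=\sum_{i\notin S}a_{ji}h_i^S$ for each follower $j\notin S$. The leader vectors are independent, so \eqref{eq_adj} also holds at the leaders. In particular $g\ne0$.

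Take $P=\{g>0\}$ and $M=\{g<0\}$. Then (P2) follows from \eqref{eq_adj} at a zero of $g$. Suppose that the set $U$ of nodes of $P$ violating (P1) is nonempty. Some link leaves $U$, and every link entering $U$ comes from a node with $g\le0$. Thus the left side of \eqref{eq_adj} has a positive sum over $U$, although $\mu\le0$ on $U$. This is a contradiction, and the same argument applies to $M$.
\end{proof}

\section{Weight-Independent Clusters in Consensus Networks} \label{sec_main}

In this section, we first state the characterization. We then describe configurations that force a merger, use them to control the links that can pass over other nodes, and construct the triangulation.

\subsection{Separating networks}

For given weights, a \emph{cluster} is a maximal set of nodes whose limits agree for all initial values, that is, a maximal set with a common position. A \emph{topological cluster} is a maximal set with a common position for all weights.

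By the characterization in \cite{ma}, at most one node of a topological cluster has neighbors outside it. Hence \eqref{eq_harm} shows that contracting each topological cluster to one node does not change the attainable positions. The topological clusters are therefore the clusters for all weights exactly when the contracted network has the following property.

\begin{definition}[Separating network]
A network is separating if $h_i\ne h_j$ for all distinct nodes $i,j$ and all weights.
\end{definition}

\begin{theorem} \label{thm_main}
For a network with three leaders, the following are equivalent:
\begin{enumerate}
\item[(C1)] The network is separating.
\item[(C2)] There is a triangulated disc $T$ with vertex set $\V$ such that, for all weights, the piecewise linear extension of $i\mapsto h_i$ is a homeomorphism from $T$ onto $\Delta$.
\item[(C3)] There is a triangulated disc $T$ with vertex set $\V$ and with the leaders on its boundary cycle such that
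\begin{itemize}
\item no node on the boundary arc between two leaders reaches the third leader in $\G$;
\item every spanning forest of $\G$ gives three different colors to exactly one face of $T$;
\item every face of $T$ receives three different colors from some spanning forest.
\end{itemize}
\end{enumerate}
\end{theorem}

The main work is to prove that (C1) implies (C2). The links of a separating network may cross each other and pass over nodes, so they cannot simply be taken as edges of $T$.

\subsection{Configurations that force a merger}

\begin{definition}[Pairs and forks]
A \emph{pair} $(A,B)$ consists of two disjoint rooted sets of followers. Its boundary is $Z=\partial(A\cup B)$, and a node of $Z$ is \emph{shared} if it lies in $\partial A\cap\partial B$. The pair is
\begin{itemize}
\item \emph{balanced} if every node of $Z$ is shared;
\item a \emph{$u$-pair} if $u$ is the only unshared node of $Z$, and $u\in\partial B$;
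\item \emph{tight} if the vectors $h_z$, $z\in Z$, are independent for all weights and there are $|Z|$ disjoint paths from $Z$ to the leaders avoiding $A\cup B$.
\end{itemize}
A \emph{fork} is a pair together with disjoint sets $V_1,V_2,V_3$ outside $A\cup B$ such that every node of $V_\ell$ reaches leader $\ell$ inside $V_\ell$, and both $A$ and $B$ have a link into each $V_\ell$.
\end{definition}

\begin{lemma} \label{lem_pairs}
The following statements hold:
\begin{enumerate}
\item[(a)] A network with a balanced pair or a fork is not separating.
\item[(b)] Every balanced pair can be enlarged to a tight balanced pair with the same roots. In a separating network, every $u$-pair can be enlarged to a tight $u$-pair with the same roots.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(A,B)$ be balanced, with roots $r,s$. Form a multigraph from the links starting in $A$ and the reversals of the links starting in $B$. In it, $r$ reaches $A\cup Z$. It also reaches every node of $B$: follow a path from that node toward a leader until it enters $A\cup Z$, and reverse this path. Symmetrically, every node of $A\cup B\cup Z$ reaches $s$. Choose $n$ walks from $r$ to $s$ that together use every edge of the multigraph. Let the weight of each corresponding link be the number of times it is used, and choose the other weights arbitrarily. Summing the increments of $h$ along the walks gives
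\begin{align*}
n(h_s-h_r)=\Big(\sum_{i\in A}-\sum_{i\in B}\Big)\sum_j a_{ij}(h_j-h_i)=0.
\end{align*}
Thus the network is not separating.

We next describe an enlargement step. Take any pair, any weights, and $S=A\cup B$. Suppose that $\sum_{z\in Z}\mu(z)h_z^S=0$, where $\mu\ne0$, $\mu\ge0$ on $Z\setminus\partial B$, and $\mu\le0$ on $Z\setminus\partial A$. Apply \textbf{Lemma \ref{lem_potential}}. By (P1), $(A\cup P,B\cup M)$ is a strictly larger pair with the same roots. By (P2), each of its unshared nodes was already unshared, on the same side, and has $\mu=0$.

For a fork, concentrate the weights on trees leading to the leaders inside the sets $V_\ell$. Then $h^S$ is close to $e_\ell$ on $V_\ell$. Hence $\mathbf{1}_3$ is interior to the cone generated by the vectors $h_z^S$, $z\in Z\cap\partial A$, and is a combination of them with all coefficients positive. The same holds for $B$. Unless the pair is already balanced, the difference $\mu$ of the two combinations is nonzero, and the enlargement step gives a balanced pair. This proves (a).

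For (b), take a maximal enlargement of the required kind. If the vectors $h_z^S$, $z\in Z$, had a dependence $\mu$ at some weights, the enlargement step would apply to $\mu$ or $-\mu$. This contradicts maximality or, for a $u$-pair that becomes balanced, part (a). So these vectors are always independent. They cannot be spanned by fewer than $|Z|$ vectors, so no smaller set meets all paths from $Z$ to the leaders outside $S$. Menger's theorem gives the disjoint paths. Finally, $h_z-h_z^S$ is a combination of positions of nodes of $S$, which are combinations of positions of nodes of $Z$. Thus the $h_z$ span the $h_z^S$ and are also independent.
\end{proof}

\begin{definition}[Clean segment]
A segment $uv$ is clean if every node $c$ that lies in its interior for some weights satisfies $D(u,v,c)\equiv0$.
\end{definition}

\begin{lemma} \label{lem_segment}
In a separating network, suppose that $c$ lies in the interior of $uv$ for some weights and that $D(u,v,c)\not\equiv0$. Then one of the following holds:
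\begin{enumerate}
\item[(a)] There is a tight $u$-pair $(A,B)$ with respective roots $v,c$ and three boundary nodes.
\item[(b)] The node $u$ is a follower and $u\to v$ is not a link. After adding this link, there is a tight balanced pair with roots $u,c$ and three boundary nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \textbf{Lemma \ref{lem_potential}} with $S=\emptyset$ to the relation $\kappa h_u+(1-\kappa)h_v-h_c=0$, where $0<\kappa<1$. If $M=\emptyset$, then (P2) gives $u,v\in P$ and $\partial P\subseteq\{c\}$, so $h_u=h_v$. If $P=\emptyset$, then $c\in M$ and $\partial M\subseteq\{u,v\}$, so $D(u,v,c)\equiv0$. Hence both sets are nonempty, and $M$ is rooted at $c$. All nodes of $\partial(P\cup M)$ lie in $\partial M$, and all except possibly $u$ and $v$ lie in $\partial P$.

If $u\notin P$, then $P$ is rooted at $v$. The pair $(P,M)$ cannot be balanced, so it is a $u$-pair. If $u\in P$, then the link $u\to v$ makes $(P,M)$ a balanced pair with roots $u,c$, so this link is absent from $\G$.

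In either case, enlarge the pair by \textbf{Lemma \ref{lem_pairs}}(b). Tightness gives $|Z|\le3$. The positions of $u,v,c$ in $\G$ are always spanned by those of $Z$, so $|Z|=3$.
\end{proof}

\subsection{Replacing a link by two clean segments}

The next lemma is the core of the proof. It confines a link that is not clean to a wedge with clean sides.

\begin{lemma} \label{lem_wedge}
Let $u\to v$ be a link of a separating network such that $uv$ is not clean. There are nodes $m,m'$, each receiving a link, such that $um$ and $um'$ are clean and, for all weights, $h_v-h_u$ is a nonnegative combination of $h_m-h_u$ and $h_{m'}-h_u$.
\end{lemma}

\begin{proof}
(Step 1: Choice of $m$.) \textbf{Lemma \ref{lem_segment}} gives a tight $u$-pair $(A_0,B_0)$ with roots $v,c$ and boundary $\{u,p_0,q_0\}$. Let $X$ be a maximal set of followers subject to
\begin{align*}
A_0\cup B_0\subseteq X,\qquad u\notin X,\qquad |\partial X|\le3.
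\end{align*}
The disjoint paths from $p_0,q_0$ to the leaders avoid $u$ and meet $\partial X$. Let $W_p,W_q$ be their initial parts up to their first nodes $p,q$ outside $X$. Then $\partial X=\{u,p,q\}$. The vectors $h_u,h_p,h_q$ span $h_u,h_{p_0},h_{q_0}$, so they are always independent.

Let $\G_X$ be the network on $X\cup\{u,p,q\}$ in which $u,p,q$ are made leaders. The position $(\lambda_u,\lambda_p,\lambda_q)$ of a node in $\G_X$ gives its barycentric coordinates in the triangle $upq$ of $\G$. Hence $\G_X$ is separating. For a node $i\ne u$ of $\G_X$, put
\begin{align*}
f(i)=\frac{\lambda_q(i)}{\lambda_p(i)+\lambda_q(i)}.
\end{align*}
This number specifies the ray from $u$ through $i$, and $0<f(v)<1$. We will use the following observation:
\begin{itemize}
\item[$(*)$] If $f(i)-f(j)$ vanishes for some but not all weights, then $D(u,i,j)\not\equiv0$, and at a zero one of $i,j$ lies in the interior of the segment from $u$ to the other.
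\end{itemize}

Call $i\in X\cup\{p\}$ a \emph{candidate} if $i$ receives a link in $\G$, the segment $ui$ is clean in $\G_X$, and $f(i)\le f(v)$ for all weights. A node lies on the side $up$ exactly when it does not reach $q$ in $\G_X$. So every node other than $u$ on that side that receives a link, including $p$, is a candidate.

By $(*)$, the order of the candidates under $f$, including ties, is independent of the weights. The candidates with largest $f$ lie on one ray, where they cannot pass each other. Let $m$ be the one nearest to $u$. Define $m'$ in the same way with $p$ and $q$ exchanged. Then $f(m)\le f(v)\le f(m')$, which gives the nonnegative combination.

By symmetry, it remains to show that $um$ is clean in $\G$. Suppose that $t$ lies in its interior for some weights and $D(u,m,t)\not\equiv0$. Then $t\notin X\cup\{u,p,q\}$. Apply \textbf{Lemma \ref{lem_segment}} to $u,m,t$. We obtain a contradiction by finding a fork in $\G$, in Step 2 for alternative (a) and in Steps 3--5 for alternative (b).

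(Step 2: Alternative (a).) Let $(A,B)$ be a $u$-pair with roots $m,t$ and boundary $\{u,r,s\}$. Put $X^*=X\cup A\cup B$. Since $t\notin X$, maximality gives $|\partial X^*|\ge4$.

If $A\subseteq X$, then $r,s\in X\cup\{p,q\}$ and $\partial X^*\subseteq\{u,p,q\}$, which is impossible. So $A$ contains $p$ or $q$, and the other three of $p,q,r,s$ are distinct and outside $X^*$. It follows that every link from $X\cap(A\cup B)$ ends in $A\cup B\cup\{u\}$. Since $f(m)<1$, the node $m$ reaches $p$ in $\G_X$. Therefore
\begin{align*}
p\in A,\qquad \partial X^*=\{u,q,r,s\},
\end{align*}
and $f\equiv0$ at $m$ and on $B\cap X$.

Suppose that some $d\in B\cap X$ has a link to $u$. As $d\ne t$, it receives a link and is a candidate. Concentrating on $d\to u$ and on a path from $m$ to $p$ in $A$ puts $d$ nearer to $u$ than $m$. This contradicts the choice of $m$. Hence $B\setminus X$ has links to $u,r,s$. It is rooted at $t$, because $B$ avoids $\partial X$. Similarly, $A\setminus X$ is rooted at $p$ and has links to $r,s$.

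There are three disjoint paths from $q,r,s$ to the leaders avoiding $u$. Otherwise, Menger's theorem gives a set $C$ of at most two nodes such that $C\cup\{u\}$ meets all paths from $q,r,s$ to the leaders. Add to $X^*$ all nodes outside $C\cup\{u\}$ that this set cuts off from the leaders. The result has boundary contained in $C\cup\{u\}$, contrary to the maximality of $X$.

The three paths avoid $X^*$, since they could not leave it. Prefix $W_q$ to the path from $q$. These paths form a fork with
\begin{align*}
B_0\cup W_p\cup(A\setminus X)\quad\text{and}\quad (B\setminus X)\cup\{u\}\cup A_0,
\end{align*}
which are rooted at $c$ and $t$.

(Step 3: Setting for alternative (b).) After adding $u\to m$, there is a tight balanced pair with roots $u,t$ and boundary $\{z_1,z_2,z_3\}$. Extract from it a subgraph $H$ consisting of two trees and three disjoint paths. The trees are directed away from $u$ and $t$. Both have leaves $z_1,z_2,z_3$, and they are otherwise disjoint. The paths, called \emph{tails}, lead from $z_\ell$ to leader $\ell$ and avoid the non-leaf nodes of the trees.

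Give the non-leaf nodes of the two trees the colors $A$ and $B$, respectively, and give tail $\ell$ the color $\ell$. This coloring is a fork of the enlarged network. Since $\G$ has no fork, $H$ uses $u\to m$. We will recolor so that this link is not needed.

An \emph{entry} is a link of $H$ from outside $X$ into $X$, or the link $u\to m$. It is an \emph{$A$-entry} if it belongs to the tree of $u$. It is \emph{first} if it is the first entry on a path of $H$ from $t$. An entry \emph{feeds} $s\in\{p,q\}$ if $H$ has a path from its head to $s$ whose nodes before $s$ lie in $X$.

No link of $H$ enters $u$, so each entry feeds $p$, $q$, or both. Only the nodes $z_\ell$ receive two links of $H$. Hence, if several entries feed $s$, there are exactly two, one from each tree, and $s$ lies on a tail.

Suppose that $p$ and $q$ lie on the same tail $\ell$. Then all nodes of $H$ in $X$ lead in $H$ only to leader $\ell$. Giving color $\ell$ to these nodes and to a path from $v$ to $q$ in $\G_X$ yields a fork in $\G$. We may therefore assume that $p$ and $q$ do not lie on the same tail.

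(Step 4: First entries.) We claim that the head $y$ of a first entry satisfies
\begin{align} \label{eq_gap}
f(y)\le f(m)\ \text{always},\quad\text{or}\quad f(y)>f(v)\ \text{always}.
\end{align}
If not, $y$ is not a candidate. Then either $uy$ is not clean in $\G_X$, or $f(y)-f(v)$ vanishes for some but not all weights. Apply \textbf{Lemma \ref{lem_segment}} in $\G_X$, using $(*)$ in the second case. Alternative (a) holds because $u$ is a leader of $\G_X$. We obtain disjoint rooted sets $Y,W\subseteq X$ such that
\begin{itemize}
\item $Y$ is rooted at $y$;
\item $W$ has a link to $u$ or is rooted at $v$;
\item both have links to the first nodes of two disjoint paths in $\G_X$ that avoid $Y\cup W$ and end at $p$ and $q$.
\end{itemize}

Erase the colors on $X$, and on each tail up to its last node in $X$, if it has one. Give $W$ color $A$. Give color $B$ to $Y$ and to the path of $H$ from $t$ to $y$. Then give each of the two new paths the present color of its end $p$ or $q$, if that end is colored.

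The set $W\cup\{u\}$ is rooted. Each old node of color $A$ outside $X$ is reached from $u$ along links of $\G$ outside $X$, or from one of $p,q$ having color $A$, which is now reached from $W$. So color $A$ is rooted. In the same way, color $B$ is rooted at $t$. If tail $\ell$ met $X$ or began at $p$ or $q$, it now begins with one of the new paths, which receives links from $Y$ and $W$. Otherwise the tail and its two incoming links are unchanged. This is a fork in $\G$, so \eqref{eq_gap} must hold.

(Step 5: Rerouting.) At most one entry feeds both $p$ and $q$. Indeed, two such entries would be the only entries, namely $u\to m$ and a first entry with head $y$. Then $H$ would contain disjoint paths in $\G_X$ from $m,y$ to $p,q$ in both orders. By concentration, $f(y)-f(m)$ would take both signs, contrary to \eqref{eq_gap}.

Now fix the weights of $\G_X$ by concentrating on the links of $H$, and evaluate $f$ on an entry at its head. The value is close to $0$ if the entry feeds only $p$, close to $1$ if it feeds only $q$, and close to $1/2$ if it feeds both. Let $\theta$ be the value of the entry that feeds both, or $1/2$ if there is none.

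For $0<\sigma<1$, the function $(1-\sigma)\lambda_q-\sigma\lambda_p$ satisfies \eqref{eq_harm} on $X$ and vanishes at $u$. By the maximum principle, every node of $\{f<\sigma\}$ reaches $p$ inside that set, and every node of $\{f>\sigma\}$ reaches $q$ inside that set. Every node of $\{f=\sigma\}$ reaches, inside that set, a node with links into both other sets.

To \emph{reroute at level $\sigma$} is to erase the colors on $X$ and connect entries to $p,q$ along these paths. Paths in $\{f<\sigma\}$ take the color of $p$, and paths in $\{f>\sigma\}$ take the color of $q$. A path in $\{f=\sigma\}$ takes the color of the tree containing its entry; at most one such path will be used. There are two cases.

\begin{itemize}
\item Suppose that $u\to m$ feeds only $q$, or that it feeds only $p$ and $f(v)<\theta$. Since $f(m)\le f(v)$, the nodes $m,v$ are strictly on the same side of $\theta$. Replace $u\to m$ by $u\to v$ and reroute at level $\theta$, keeping the destinations of every entry.

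\item Otherwise, $u\to m$ feeds $p$ and $f(v)\ge\theta$. Let $e$ feed $q$ and not be an $A$-entry. If $e$ were not first, the path from $t$ to $e$ would already have left $X$ at $p$. Then $p$ would be fed twice, and $p,q$ would lie on the same tail. So $e$ is first. Also $f(e)\ge\theta\ge f(m)$, and equality cannot hold in both places. By \eqref{eq_gap}, $f(e)>f(v)\ge\theta$, so $e$ feeds only $q$. Consequently, every entry that feeds $p$ and is not an $A$-entry feeds only $p$, and has $f<\theta\le f(v)$. Replace all $A$-entries by the single link $u\to v$ and reroute at level $f(v)$. Connect this link to each of $p,q$ that an $A$-entry fed, and keep the destinations of the other entries.
\end{itemize}

In both cases, every connection through $X$ made by the tree of $t$ or by a tail is preserved. Every connection made by an $A$-entry is preserved or is now made directly from the root $u$. Two rerouted connections can meet only if they feed the same node, in which case their common part has the color of a tail. Thus the colors $A,B$ remain rooted, each color $\ell$ still leads to its leader, and both $A$ and $B$ have links into it. This is a fork that does not use $u\to m$, which is the required contradiction.
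\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

\begin{proof}
((C1) implies (C2)) Call a segment between two nodes \emph{free} if no other node lies on it for any weights. Two distinct free segments can meet only at a common end or in a proper crossing. A crossing can appear or disappear only when an end of one segment lies on the other, so they cross for all weights or for none. Let $\Gamma$ be a maximal family of pairwise noncrossing free segments. It is a plane graph for all weights, and we show that it triangulates $\Delta$.

For each segment $jk$ of $\Gamma$, add a new follower with neighbors $j,k$ that receives no link. Call it the \emph{observer} of $jk$. Its weights can place it anywhere in the interior of $jk$ without moving any other node. By the choice of $\Gamma$, the enlarged network $\G^+$ is separating.

Let $u,i\in\V$ and suppose that $ui$ is clean in $\G^+$. The nodes of $\V$ on this segment, and their order, are independent of the weights. Let $j$ be the first of them after $u$. Then $uj$ is free in $\G$. It crosses no segment of $\Gamma$, since the observer of that segment could be placed both in the interior of $ui$ and off its line. Thus $uj\in\Gamma$ by maximality, and $ui$ has the direction of a segment of $\Gamma$ at $u$.

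Apply \textbf{Lemma \ref{lem_wedge}} in $\G^+$ to each link $u\to v$ of $\G$ that is not clean there. The nodes $m,m'$ receive links, so they belong to $\V$. Hence, for every link of $\G$, the vector $h_v-h_u$ is a nonnegative combination of the directions of $\Gamma$ at $u$. By \eqref{eq_harm}, these directions have a nontrivial nonnegative dependence at each follower. So no follower is isolated in $\Gamma$, and no angle of $\Gamma$ at a follower exceeds $\pi$.

A node lies on a side of $\Delta$ exactly when it does not reach the opposite leader. Consecutive nodes on a side therefore span free segments, which belong to $\Gamma$. It follows that $\Gamma$ divides $\Delta$ into convex polygons for all weights. By continuity, each face keeps its cyclic sequence of nodes. Three nodes of a face in positive cyclic order always have $D\ge0$. By \textbf{Lemma \ref{lem_forest}}, they are always collinear or never collinear.

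If a face had four or more nodes, two of them would be joined by a chord through its interior. The chord would stay in the interior for all weights, so it would be free and cross no segment of $\Gamma$. This contradicts maximality. Every face thus has three nodes, which proves (C2).

((C2) implies (C3)) The leaders are mapped to the corners of $\Delta$, and the boundary arcs to its sides. This gives the first condition. Orient $T$ so that $D>0$ on every face; by continuity one orientation works for all weights. Comparing areas shows that $D$ sums to $1$ over the faces. Concentrate on a spanning forest $F$. On each face, $D$ tends to $1$ if $F$ gives it three colors and to $0$ otherwise. So there is exactly one such face. The last condition follows from \textbf{Lemma \ref{lem_forest}}.

((C3) implies (C1)) Orient $T$ so that its boundary visits $1,2,3$ in this order. Each spanning forest gives a Sperner coloring of $T$. By the oriented form of Sperner's lemma, its unique three-colored face has positive sign. \textbf{Lemma \ref{lem_forest}} now gives $D>0$ on every face for all weights.

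We finish with the standard degree argument. Each boundary edge is mapped into a side of $\Delta$ and runs in the positive direction, because its face is positively oriented and lies in $\Delta$. So the boundary of $T$ is mapped homeomorphically, and almost every point of $\Delta$ lies in exactly one face. The faces at an interior vertex $i$ cover a neighborhood of $h_i$. If $h_j=h_i$ with $j\ne i$, a face at $j$ would not contain $i$ and would overlap these faces in positive area. Hence all positions are distinct.
\end{proof}

\begin{remark}
We note three consequences:
\begin{itemize}
\item Networks with fewer than three leaders are covered by adding isolated leaders.
\item In a separating network with three leaders, every noncrossing family of free segments extends to a triangulation satisfying (C2), since $\Gamma$ can be chosen to contain it.
\item Let the agents move in the plane with three fixed noncollinear leaders. If no choice of weights makes two agents meet at equilibrium, then all equilibria embed the same triangulation. This includes the equilibria of protocols with positive state-dependent weights, which satisfy \eqref{eq_harm} with the weights frozen.
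\end{itemize}
\end{remark}

\section{Planarity Test} \label{sec_test}

Under a connectivity assumption, the triangulation can be chosen to contain the interaction graph. A \emph{fan} of a follower consists of three paths from it to the three leaders that share only their first node. Let $\widehat{\G}$ be the undirected graph obtained by ignoring the directions of the links and adding one node adjacent to the three leaders. It is planar exactly when $\G$ can be drawn without crossings with the leaders on one face.

\begin{theorem} \label{thm_planar}
Consider a network with three leaders such that
\begin{enumerate}
\item[(A1)] every follower has a fan;
\item[(A2)] if $u\to v$ is a link between followers and $v\to u$ is not, then $v$ has a fan avoiding $u$.
\end{enumerate}
The network is separating if and only if $\widehat{\G}$ is planar.
\end{theorem}

Given (A1), condition (A2) is automatic if all links between followers are two-way, and also if the network is acyclic. Sufficiency in \textbf{Theorem \ref{thm_planar}} is a case of the directed Tutte theorem of \cite{haas}; we include a short derivation from (C3).

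\begin{proof}
By (A1) and Menger's theorem, any three distinct nodes have disjoint paths to the leaders. These extend to a spanning forest giving them three colors, so $D\not\equiv0$ for every such triple.

(Sufficiency) Draw $\G$ inside a triangle with the leaders as corners, and add edges to obtain a triangulation $T$. The color classes of any spanning forest are connected in $T$. Sperner's lemma gives a three-colored face. If there were two, we could insert a vertex in each of them and in the outer face, and contract the color classes. This would give a plane $K_{3,3}$. Hence (C3) holds.

(Necessity) Suppose that a link $u\to v$ is not clean. \textbf{Lemma \ref{lem_segment}} gives a $u$-pair $(A,B)$ with $v\in A$ and three boundary nodes. Since $u\notin\partial A$, there is no link $v\to u$. Every path from $v$ to a leader that avoids $u$ meets one of the other two boundary nodes. This contradicts (A2). So all links are clean, and therefore free.

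If two links crossed, we could add an observer to one of them. The network would remain separating and the other link would not be clean, giving the same contradiction. Thus the links form a plane graph in $\Delta$, and $\widehat{\G}$ is planar.
\end{proof}

For a network with three leaders, this gives the following procedure:
\begin{enumerate}
\item Find the topological clusters as in \cite{ma}, and contract them.
\item Check (A1) and (A2) by maximum flow computations.
\item If they hold, test $\widehat{\G}$ for planarity \cite{hopcroft}. If it is planar, the topological clusters are the clusters for all weights. Otherwise, some weights merge two of them.
\end{enumerate}
Steps 2 and 3 take polynomial time. The procedure gives no answer when (A1) or (A2) fails.

\section{Examples} \label{sec_examples}

\subsection{Comparison with existing work}

After contraction, the second example network of \cite{ma} has three followers, each listening to all three leaders. In \cite{ma}, a merger is exhibited by choosing particular weights. \textbf{Theorem \ref{thm_planar}} detects it from the graph, since $\widehat{\G}$ contains $K_{3,3}$.

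In contrast, take followers $\alpha,\beta,\gamma$ with
\begin{align} \label{eq_oct}
\begin{split}
\N_\alpha&=\{1,2,\beta,\gamma\},\qquad \N_\beta=\{2,3,\gamma,\alpha\},\\
\N_\gamma&=\{3,1,\alpha,\beta\}.
\end{split}
\end{align}
Together with the leader triangle, this is the graph of the octahedron. It satisfies (A1) and (A2), so it has six clusters for all weights.

\subsection{A dense separating network}

Take followers $w_1,\dots,w_n$, write $w_{n+1}$ for leader $3$, and let
\begin{align*}
\N_{w_i}=\{1,2,w_1,\dots,w_{i-1},w_{i+1}\}.
\end{align*}
The set $\{w_1,\dots,w_i\}$ has boundary $\{1,2,w_{i+1}\}$, and $w_i$ has links to all three of these nodes. So $w_i$ is always interior to their triangle. Condition (C2) holds with the faces $\{1,2,w_1\}$, $\{1,w_i,w_{i+1}\}$, and $\{2,w_i,w_{i+1}\}$ for $1\le i\le n$.

This network satisfies (A1), yet its underlying graph contains $K_n$. Thus (A2) cannot be dropped from \textbf{Theorem \ref{thm_planar}}, and the triangulation in \textbf{Theorem \ref{thm_main}} may have to omit almost all links.

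\subsection{Four leaders}

Add to \eqref{eq_oct} a fourth leader to which $\alpha,\beta,\gamma$ all listen. For $i\ne4$, let $s_i>0$ be the sum of the first three coordinates of $h_i$. Dividing those coordinates by $s_i$ gives the positions in \eqref{eq_oct} for the weights $a_{ij}s_j$. Hence the new network is separating.

Suppose that one triangulation of the leader tetrahedron, with all seven nodes as vertices, were valid for all weights. The followers are interior points. So the triangle $123$ is a face of a tetrahedron that contains no other node, and its fourth vertex is a follower. By symmetry, let it be $\alpha$.

Concentrate the weights on $\alpha\to4$ and on the links from $\beta,\gamma$ that end in $\{1,2,3,\beta,\gamma\}$. Then $h_\alpha$ tends to $e_4$, while $h_\beta$ tends to a relative interior point of the triangle $123$. The fourth coordinate of $h_\beta$ remains positive. Hence $\beta$ eventually lies inside the tetrahedron $123\alpha$, a contradiction. Thus (C1) does not imply the analogue of (C2) for four leaders.

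\section{Conclusion} \label{sec_conclusion}

We characterized the three-leader networks whose clusters do not depend on their positive edge weights. They are the networks whose topological clusters carry a triangulation that stays embedded for all weights. Under (A1) and (A2), this can be decided by a planarity test. We have not obtained a polynomial-time test for all three-leader networks, and that question remains open. For four or more leaders, the last example shows that a different kind of characterization is needed.

\end{document}
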